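# Subpolynomial Duality Gaps for Random Capacitated Plant Location with Proportional Numbers of Clients and Plants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cornuejols, Sridharan and Thizy compared seven lower bounds for the Capacitated Plant Location Problem. Their random test problems have since become a standard benchmark, but their probabilistic analysis concerns a different model. We analyze the test problems themselves, with $m$ plants, between $m$ and a constant times $m$ clients, and a fixed ratio $\rho\ge 3/2$ of capacity to demand. The optimum is of order $m$. We prove that, for large $m$, the expected additive gap of each of the seven bounds lies between $(\log m)^{-C}$ and $\exp(C\sqrt{\log m\log\log m})$. Thus the weak linear programming relaxation and the strongly NP-hard Lagrangian bounds have the same expected gap up to a factor $m^{o(1)}$. A polynomial rounding heuristic achieves the upper bound. With probability tending to 1, best-bound branch and bound needs at most $\exp(m^{1/2+o(1)})$ nodes. (Keywords: plant location; Lagrangian relaxation; probabilistic analysis).

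## 1. Introduction

In the Capacitated Plant Location Problem (CPLP), $n$ clients with demands $d_i$ are supplied from $m$ potential plants with capacities $s_j$ and fixed costs $f_j$:

$$Z=\min\ \sum_i\sum_j c_{ij}x_{ij}+\sum_j f_jy_j$$

(D) $\quad\sum_j x_{ij}=1$ for all $i$

(C) $\quad\sum_i d_ix_{ij}\le s_jy_j$ for all $j$

(N) $\quad 0\le x_{ij}\le1,\ 0\le y_j\le 1$ for all $i,j$

(I) $\quad y_j$ integer for all $j$.

It is usual to add the valid inequalities

(B) $\quad x_{ij}\le y_j$ for all $i,j$

(T) $\quad\sum_j s_jy_j\ge\sum_i d_i$.

Following Cornuejols, Sridharan and Thizy [8], we list deleted constraints as superscripts of $Z$ and dualized constraints as subscripts. Theorem 1 of [8] reduces 41 relaxations to the seven bounds

$$Z^{BI},\quad Z^I,\quad Z'_D,\quad Z_C^B,\quad Z_D,\quad Z_C^T,\quad Z_C,$$

where $Z'_D$ uses a cardinality constraint in place of (T). It also shows that all seven lie between $Z^{BI}$ and $Z_C$. The first of these is the value of the *weak linear program* (D), (C), (N). The second is strongly NP-hard to compute. By Geoffrion's theorem [15], it is the minimum cost over the points that satisfy (C) and lie in the convex hull of the solutions of (D), (N), (I), (B), (T).

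The bounds are compared in [8] on two kinds of random instances. The probabilistic analysis, which builds on Ahn, Cooper, Cornuejols and Frieze [1], assumes identical plants that each serve many clients. There the relative error tends to 0 for $Z_C$, can tend to about 0.19% for $Z^I$, and can exceed 66% for $Z^{BI}$. The experiments instead use random capacities and fixed costs, with few clients per plant. This second generator is still widely used, see for example [14]. It seems not to have been asked how large its duality gaps are as the instances grow.

Related results concern other models. Piersma [19] studied the asymptotic optimum value of a random CPLP. Dyer and Frieze [11] and Borst, Dadush and Mikulincer [5] proved small additive gaps for random integer programs with few constraints. Dey, Molinaro and Xu [10] treat many blocks with a fixed number of constraints each, and Frieze and Sorkin [13] treat the asymmetric travelling salesman problem with independent costs. In the present problem the number of constraints grows with the number of integer variables, and the geometry makes the costs dependent.

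An elementary argument gives a gap of $O(\sqrt m\log m)$, see (4.1). We know of no better published estimate. We prove that the expected gap is at most $m^{o(1)}$, even for $Z^{BI}$, and at least $m^{-o(1)}$, even for $Z_C$.

The main difficulty is the following. The weak linear program leaves up to about $\sqrt m$ plants fractional. If they are evenly spread, they are $m^{-1/4}$ apart, and shipping their excess capacity directly to one another costs $m^{1/4}$ in all. We show that rerouting the existing shipments is much cheaper. On average it costs only $m^{-1/2+o(1)}$ per plant, which is about the distance between neighboring points.

Section 2 states the results and studies the dual of the weak linear program. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats branch and bound.

## 2. Probabilistic Results

Fix constants $\kappa\ge1$, $\beta>0$ and $\rho\ge3/2$, and let $U[\cdot,\cdot]$ denote the continuous uniform distribution. All draws below are independent. We assume that:

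(i) $m\le n\le\kappa m$, and the clients $p_i$ and plants $q_j$ are uniform in the unit square $Q$,

(ii) $d_i$ is drawn from $U[5,35]$ and $c_{ij}=d_i|p_i-q_j|$,

(iii) $\sigma_j$ is drawn from $U[10,160]$ and $f_j=\beta\,(U[0,90]+U[100,110]\sqrt{\sigma_j})$,

(iv) $s_j=\gamma\sigma_j$, where $\gamma$ is chosen so that $\sum_js_j=\rho D$ and $D=\sum_id_i$.

After division of the objective by 10, the test problems of [8] have $\beta\in\{1/10,1/5\}$, $\rho\in\{1.5,2,3,5,10\}$ and $\kappa=25/8$.

Throughout, $m$ is large and $a=m^{-1/2}$. The letters $c,C$ denote positive constants that depend only on $\kappa,\beta,\rho$ and may change from line to line. We have $c\le\gamma\le C$ and $cm\le Z\le Cm$. Let $J$ be a constant upper bound on the capacities.

**Theorem 1** Assume (i)–(iv). For all large $m$,

(a) $E[Z-Z^{BI}]\le\exp(C\sqrt{\log m\log\log m})$,

(b) $E[Z-Z_C]\ge(\log m)^{-C}$.

Hence both estimates hold for each of the seven bounds.

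**Theorem 2** Assume (i)–(iv).

(a) By solving $O(m^2)$ linear programs, one can find a feasible solution whose expected excess over $Z^{BI}$ satisfies the bound of Theorem 1(a).

(b) Consider branch and bound on the variables $y_j$, with best-bound node selection, any branching rule, and any relaxation at least as strong as the weak linear program. With probability tending to 1, the tree has at most $\exp(m^{1/2+o(1)})$ nodes.

We first introduce some notation. For a signed measure $\mu$ on $Q$ and a 1-Lipschitz function $\varphi$, write $\mu(\varphi)=\int\varphi\,d\mu$ and

$$\|\mu\|=\max_{\varphi}\mu(\varphi-\varphi(0)),\qquad \mathrm{loss}_\mu(\varphi)=\|\mu\|-\mu(\varphi-\varphi(0)).$$

The loss is nonnegative and affine in $\varphi$. Put $\mu_y=\sum_id_i\delta_{p_i}-\sum_js_jy_j\delta_{q_j}$, and call $y\in[0,1]^m$ *balanced* if $s\cdot y=D$. Linear programming duality gives

$$Z^{BI}=\min_{y\text{ balanced}}\big(f\cdot y+\|\mu_y\|\big)=\max_u\Phi(u),$$

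where $u$ ranges over the nonnegative 1-Lipschitz functions on $Q$ and

$$\Phi(u)=\sum_id_iu(p_i)-\sum_j\big(s_ju(q_j)-f_j\big)_+ .$$

The *slack* of the arc $(j,i)$ under $u$ is $|p_i-q_j|-u(p_i)+u(q_j)$. With $r_j=f_j-s_ju(q_j)$, every solution $(x,y)$ of (D), (C), (N) satisfies

$$\mathrm{cost}(x,y)-\Phi(u)=\sum_{i,j}d_ix_{ij}\,\mathrm{slack}(j,i)+\sum_ju(q_j)\Big(s_jy_j-\sum_id_ix_{ij}\Big)+\sum_j|r_j|\,\big|y_j-1_{\{r_j<0\}}\big|.\tag{2.1}$$

All terms on the right are nonnegative.

An optimal $y$ has some $y_j<1$, so by (2.1) the maximizers of $\Phi$ are bounded by $C$. They form a compact set. This set is closed under pointwise minimum, because $\Phi(u\wedge v)+\Phi(u\vee v)=\Phi(u)+\Phi(v)$. We call the smallest maximizer the *price function*. Unless stated otherwise, $u$ and $r_j$ refer to it, and

$$S=\{j:r_j<0\},\qquad F=\{j:r_j=0\}.$$

By (2.1), every optimal $y$ agrees with $1_S$ outside $F$.

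The proofs of both theorems use three lemmas. The first is the standard dyadic estimate from the theory of random matchings, compare [3]. The second uses the integration by parts that counts degrees of freedom in regression [17]. The third bounds what is called a Shtarkov sum in information theory, see [6].

**Lemma 1** Attach real numbers $X_j$ to points $z_j\in Q$, and let $X(B)$ be their sum over $B$. Let $\mathcal D_k$ be the partition of $Q$ into squares of side $2^{-k}$, and let $0\le k_0\le k_1=\lceil\log_2m\rceil$. If $v$ is $C$-Lipschitz and $|v|\le C2^{-k_0}$, then

$$\Big|\sum_jX_jv(z_j)\Big|\le C\sum_{k=k_0}^{k_1}2^{-k}\sum_{B\in\mathcal D_k}|X(B)|+\frac Cm\sum_j|X_j|.$$

*Proof:* On each $B\in\mathcal D_k$, let $v_k$ be the value of $v$ at the center of $B$. Expand $v=v_{k_0}+\sum_{k>k_0}(v_k-v_{k-1})+(v-v_{k_1})$. □

**Lemma 2** Fix all data except the fixed costs.

(a) The price function is determined by $S$, $F$ and $(f_j)_{j\in F}$.

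(b) For $t\ge0$, $\ E\,|\{j:|r_j|\le t\}|\le C\sqrt m\log^2m+Cmt$.

*Proof:* Near $u$, the function $\Phi$ differs by a constant from the concave function

$$\Phi_{S,F}(v)=\sum_id_iv(p_i)-\sum_{j\in S}s_jv(q_j)-\sum_{j\in F}(s_jv(q_j)-f_j)_+ .$$

So $u$ maximizes $\Phi_{S,F}$. If $v$ is another maximizer, so is every point of the segment from $u$ to $u\wedge v$. The points of this segment near $u$ maximize $\Phi$, and therefore $v\ge u$. Thus $u$ is the smallest maximizer of $\Phi_{S,F}$, which proves (a).

The same argument in reverse shows that $u$ is unchanged if some $f_j$, $j\notin F$, is altered without changing the sign of $f_j-s_ju(q_j)$. Consequently, as a function of $f_j$ alone, $s_ju(q_j)$ is the projection of $f_j$ onto an interval, and $j\in F$ exactly when $f_j$ lies in this interval.

The density $g_j$ of $f_j$ is a symmetric trapezoid whose sides have slopes between $c$ and $C$ in absolute value. It follows that $\Pr[|r_j|\le t]\le\Pr[j\in F]+Ct$. Integration by parts gives

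$$\Pr[j\in F]=E[s_ju(q_j)Y_j],\qquad Y_j=-g_j'(f_j)/g_j(f_j).$$

The $Y_j$ are independent and symmetric, and $\Pr[|Y_j|>z]\le Cz^{-2}$. By truncation at $m$, a sum of $k$ of the variables $s_jY_j$ has expected absolute value at most $C\sqrt{k\log m}$. Apply Lemma 1 with $X_j=s_jY_j$, $v=u$ and $k_0=0$. By the Cauchy–Schwarz inequality, each level contributes at most $C\sqrt{m\log m}$ to $E|F|$. □

**Lemma 3** Fix the points and the $\sigma_j$. There are numbers $\Pi(S_0,F_0)$, not depending on the demands, such that

$$\Pr[S=S_0,\,F=F_0\mid d]\le\Pi(S_0,F_0)$$

and, for every $F_0$, $\ \sum_{S_0}\Pi(S_0,F_0)\le\exp(C\sqrt m\log^2m)$.

*Proof:* The function $\gamma u$ always belongs to the class $\mathcal W$ of $C$-Lipschitz functions bounded by $C$. Let $\pi_j(t,1)=\Pr[f_j<\sigma_jt]$ and $\pi_j(t,0)=1-\pi_j(t,1)$. By conditioning on $(f_j)_{j\in F_0}$ and using Lemma 2(a), we see that the first inequality holds with

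$$\Pi(S_0,F_0)=\sup_{w\in\mathcal W}\prod_{j\notin F_0}\pi_j(w(q_j),\omega_j),\qquad\omega=1_{S_0}.$$

Let $\eta=cm^{-1/4}/\log m$. In the supremum norm, $\mathcal W$ has an $\eta$-net of size $\exp(C\eta^{-2})$ [16]. It therefore suffices to bound the sum when the supremum is restricted to $w=w_0+v$, with $w_0\in\mathcal W$ fixed and $|v|\le\eta$. Put

$$\bar\pi_j(\omega)=\pi_j(w_0(q_j),\omega)+a,\qquad X_j(\omega)=\pi'_j(w_0(q_j),\omega)/\bar\pi_j(\omega).$$

The function $\pi_j(\cdot,\omega)$ is nonnegative on the real line and has a $C$-Lipschitz derivative. Taylor's formula therefore gives $(\pi_j')^2\le C\pi_j$ and

$$\pi_j(w(q_j),\omega)\le\bar\pi_j(\omega)\exp\big(X_j(\omega)v(q_j)\big).$$

Give the $\omega_j$ the independent laws $\bar\pi_j/(1+2a)$. Then $EX_j=0$, $EX_j^2\le C$ and $|X_j|\le Cm^{1/4}$. The restricted sum is at most

$$(1+2a)^m\,E\exp\Big(\sup_v\sum_jX_jv(q_j)\Big).$$

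Apply Lemma 1 with $2^{-k_0}$ of order $\eta$, and then Hölder's inequality across the levels. This bounds the expectation by

$$\exp(Cm^{1/4})\ \max_{k_0\le k\le k_1}\ \prod_{B\in\mathcal D_k}E\,e^{\lambda_k|X(B)|},\qquad\lambda_k=C2^{-k}\log m .$$

If the constant in $\eta$ is small, then $\lambda_k\cdot Cm^{1/4}\le1$. So $Ee^{\pm\lambda_kX(B)}\le e^{\lambda_k^2V_B}$, where $V_B$ is the variance of $X(B)$. From $e^{|z|}\le|z|+2\cosh z-1$ we get

$$E\,e^{\lambda_k|X(B)|}\le\exp\big(\lambda_k\sqrt{V_B}+2\lambda_k^2V_B\big).$$

Since $\sum_BV_B\le Cm$, these exponents sum to at most $C\sqrt m\log m$. □

## 3. Strength of the Weak Relaxation

We round the fractional variables one at a time. Lemma 4 shows that, if no step is cheap, the current transportation problem has a large set of nearly optimal dual solutions. Lemma 5 shows that this is very unlikely for any $y$ fixed in advance. Lemma 3 accounts for the dependence of $y$ on the demands.

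Let
$$\ell=\lceil\log m\rceil,\qquad b=\big\lceil\exp\sqrt{\log m\log\log m}\,\big\rceil,\qquad H=b^{13}a,\qquad K=bH.$$
The squares of *level* $t$ are the closed squares of the grid of side $b^{-t}$. Let $t^*$ be the last level with $b^{-t}\ge\ell^2a$. Then $b^{-t^*}<b\ell^2a$ and $(8\ell)^{t^*}<b$.

We generate the demands in two stages. Each client is *marked* with probability $1/(30\ell)$. A marked client has a normal demand with mean 20 and standard deviation $1/\ell$, conditioned to lie in $[5,35]$. This component has density below $1/30$, so the unmarked clients can be given a law that makes the mixture uniform. By Chernoff's bound, with probability at least $1-m^{-2}$,

(3.1) every square $B$ of level at most $t^*$ contains at least $m\cdot\mathrm{area}(B)/(60\ell)$ marked clients.

In this section we fix the points, the marks and the $\sigma_j$, and assume (3.1).

A *ladder* consists of a square of some level $t<t^*$ and $\ell$ pairs $(B^-,B^+)$ of its subsquares of level $t+1$. These pairs are its *rungs*. There are at most $mb^{4\ell}$ ladders. With a rung we associate a signed measure $\nu$, namely the uniform distribution on the marked clients of $B^+$ minus that on the marked clients of $B^-$.

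We say that $\mu$ is *$M$-flat* if there are $M$ ladders whose $2\ell M$ subsquares are pairwise disjoint and whose rung measures $\nu_1,\dots,\nu_{\ell M}$ satisfy

$$\mathrm{vol}\,\big\{(\nu_1(\varphi),\dots,\nu_{\ell M}(\varphi)):\ \varphi\text{ 1-Lipschitz},\ \mathrm{loss}_\mu(\varphi)\le3JKM\big\}\ \ge\ H^{\ell M}.\tag{3.2}$$

**Lemma 4** Let $y$ be balanced with $N$ fractional coordinates, $2\le N\le M$. Suppose that $y$ minimizes $f\cdot y+\|\mu_y\|$ among the balanced vectors that agree with it on its integral coordinates. Let $\tilde y$ be $y$ rounded down to multiples of $1/m$. If $\mu_{\tilde y}$ is not $M$-flat, then one more coordinate can be made integral at a cost of at most $JK\lceil M/N\rceil$, keeping $y$ balanced and its integral coordinates unchanged.

*Proof:* Let $X$ be the set of fractional coordinates, $\mu=\mu_y$ and $V=K\lceil M/N\rceil$. The optimality conditions give a 1-Lipschitz $\varphi$ of loss 0 with $f_j=s_j\varphi(q_j)$ for $j\in X$. Here the multiplier of the equation $s\cdot y=D$ is absorbed into $\varphi$ as a constant.

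*Step 1.* For $j\in X$ let
$$W_j=\min_\pi\big[\|\mu+\nu\|-(\mu+\nu)(\varphi)\big],\qquad\nu=J(\delta_{q_j}-\pi),$$
where $\pi$ is a probability distribution on the other plants of $X$. This is a linear program.

For the optimal $\pi$, change $y$ so that $\mu$ becomes $\mu+t\nu$. Some coordinate first becomes integral at a time $t\le1$, since $s_j\le J$. The increase in cost is $\|\mu+t\nu\|-(\mu+t\nu)(\varphi)$, which is at most $W_j$ by convexity. So we may assume that $W_j>JV$ for all $j\in X$, and we must show that $\mu_{\tilde y}$ is $M$-flat.

By the minimax theorem,
$$W_j=\max_\psi\Big[J\Big(\psi(q_j)-\max_{k\in X\setminus j}\psi(q_k)\Big)-\mathrm{loss}_\mu(\varphi+\psi)\Big],$$
where $\varphi+\psi$ is 1-Lipschitz. Take a maximizer and normalize the inner maximum to 0. We may replace $\psi$ by $\psi_+$, because the losses of $\varphi+\max(\psi,0)$ and $\varphi+\min(\psi,0)$ add up to that of $\varphi+\psi$. Now $\psi(q_j)>V$ and the loss is at most $J\psi(q_j)$. Scaling down gives $\psi^j\ge0$ such that $\varphi+\psi^j$ is 1-Lipschitz and

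$$\psi^j(q_j)=V,\qquad\psi^j(q_k)=0\ \ (k\in X\setminus j),\qquad\mathrm{loss}_\mu(\varphi+\psi^j)\le JV.$$

*Step 2.* Sort the $N$ functions $\varphi+\psi^j$ pointwise as $\varphi_1\ge\varphi_2\ge\cdots$. Sorting preserves the Lipschitz property and the sum. Hence
$$\mathrm{loss}_\mu(\varphi_1)+\mathrm{loss}_\mu(\varphi_2)\le NJV\le2JKM .$$
The functions $\chi^j=(\varphi+\psi^j-\varphi_2)_+$ are 2-Lipschitz, and each takes the values 0 and $V$. The sets $\{\chi^j>0\}$ are disjoint, and $\sum_j\chi^j=\varphi_1-\varphi_2$.

Let $\tau_j$ be functions with $\tau_j(0)=0$ and slopes in $[0,1]$, and put
$$\varphi_\tau=\varphi_2+\sum_j\tau_j(\chi^j).$$
The map $(v,w)\mapsto v+\tau_j(w-v)$ is nondecreasing in both variables and commutes with adding a constant to both. So $\varphi_2+\tau_j(\varphi_1-\varphi_2)$ is 1-Lipschitz. The continuous function $\varphi_\tau$ agrees at each point of the convex set $Q$ with one of these finitely many functions, so it is 1-Lipschitz too. The same applies to $\varphi_1+\varphi_2-\varphi_\tau$, which corresponds to the functions $\mathrm{id}-\tau_j$. Therefore $\mathrm{loss}_\mu(\varphi_\tau)\le2JKM$. Passing from $\mu$ to $\mu_{\tilde y}$ adds at most $3JM/m\le JKM$ to the loss.

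*Step 3.* Fix $j$ and one of the $\lceil M/N\rceil$ intervals $[(i-1)K,iK]$ in $[0,V]$. Let $\chi$ be $\chi^j$ truncated to this interval.

The oscillation of $\chi$ is at most $H$ on each square of level $t^*$. On $Q$ it is $K>H(8\ell)^{t^*}$. Take the largest $t\le t^*$ for which some square $B$ of level $t$ has oscillation above $H(8\ell)^{t^*-t}$. Then $t<t^*$. For some $\omega\ge H$, the set $\chi(B)$ contains an interval $[v,v+8\ell\omega]$, while every subsquare of level $t+1$ has oscillation at most $\omega$.

For $k=1,\dots,2\ell$, choose a subsquare of $B$ in which $\chi$ takes the value $v+3k\omega$. On this subsquare $\chi^j=\chi$, and its values lie within $\omega$ of $v+3k\omega$. Pairing the subsquares consecutively gives a ladder. For each rung $l$, choose an interval $I_l$ of length $H$ that separates the values of $\chi^j$ on its two squares.

This produces $N\lceil M/N\rceil$ ladders, of which we keep $M$. Their subsquares are disjoint, because any two of them lie in different sets $\{\chi^j>0\}$ or carry disjoint ranges of the same $\chi^j$.

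Let $\tau_j$ have slope $\theta_l\in[0,1]$ on each interval $I_l$ belonging to $j$, and slope 0 elsewhere. Then $\nu_l(\varphi_\tau)=\nu_l(\varphi_2)+\theta_lH$ for every $l$. So the set in (3.2) contains a cube of side $H$. □

The next lemma is a many-dimensional relative of the isolation lemmas of smoothed analysis [4]. Its proof uses Minty's change of variables [18]. It also uses the two-dimensional balance familiar from the Imry–Ma argument [2]: the fluctuation of the demand in a square and the oscillation of a Lipschitz function on it both grow linearly with the side.

**Lemma 5** For every fixed $y\in[0,1]^m$ and every $M\ge1$, $\ \Pr[\mu_y\text{ is }M\text{-flat}]\le m^{-10M}$.

*Proof:* The conditioned normal density is at most $1+1/n$ times the normal density. At the price of a factor $e$, we may therefore take the marked demands to be exactly normal.

Fix the ladders and put $k=\ell M$. Regarded as vectors indexed by the marked clients, the $\nu_l$ are orthogonal and have coordinate sum 0. Write $d=d^\perp+\sum_lt_l\nu_l$ with $d^\perp$ orthogonal to all the $\nu_l$, and condition on $d^\perp$. This fixes $\gamma$, so $\mu_y=\mu^\perp+\sum_lt_l\nu_l$ with $\mu^\perp$ fixed.

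The $t_l$ are independent centered normal variables. If the squares of rung $l$ have side $e_l$, then by (3.1) the standard deviation of $t_l$ is
$$v_l=\frac1{\ell\,|\nu_l|_2}\ge\frac{e_l\sqrt m}{11\,\ell^{3/2}}.$$

Let $\Gamma(t)$ be the set in (3.2), and put $\varepsilon=3JKM$ and $R=b^2a$. Every $g\in\Gamma(t)$ has $|g_l|\le\sqrt2\,be_l\le Rv_l$. If $g\in\Gamma(t)$ and $g'\in\Gamma(t')$, adding the two inequalities of near-optimality gives
$$(t-t')\cdot(g-g')\ge-2\varepsilon.\tag{3.3}$$

Let $p$ be the density of $t$. In the integral
$$E\,\mathrm{vol}\,\Gamma(t)=\iint1_{\{g\in\Gamma(t)\}}\,p(t)\,dt\,dg$$
substitute $z=t+g/R$. By (3.3), the vectors $g$ that occur with a given $z$ form a set of diameter at most $\sqrt{2\varepsilon R}$. Its volume is at most $(C\varepsilon R/k)^{k/2}\le(CHb^{-5})^k$.

Next, $p(t)$ is at most the supremum of $p$ over the box $\prod_l[z_l-v_l,z_l+v_l]$. The integral of this supremum over $z$ is $(1+2/\sqrt{2\pi})^k\le2^k$. By Markov's inequality, (3.2) has probability at most $(Cb^{-5})^{k}$. Summing over all choices of ladders gives $e\,\big(m(C/b)^\ell\big)^M\le m^{-10M}$. □

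*Proof of Theorems 1(a) and 2(a):* Let $M(F)=\max(|F|,\lceil\sqrt m\log^2m\rceil)$. For a pair $(S_0,F_0)$, call the demands *bad* if $\mu_y$ is $M(F_0)$-flat for some $y$ that equals $1_{S_0}$ outside $F_0$ and has coordinates in $\{0,1/m,\dots,1\}$. By Lemmas 3 and 5, the probability that the demands are bad for the actual pair $(S,F)$ is at most

$$\sum_{F_0}\sum_{S_0}\Pi(S_0,F_0)(m+1)^{|F_0|}m^{-10M(F_0)}\le e^{C\sqrt m\log^2m}\sum_{M\ge\sqrt m\log^2m}(m+1)^{2M}m^{-10M}\le m^{-2}.$$

This way of handling a choice that depends on the data is the maximal leakage inequality, see [12].

The heuristic starts from an optimal solution of the weak linear program. It makes the move of Lemma 4 with the smallest $W_j$, reoptimizes over the remaining fractional coordinates, and repeats. If one fractional plant is left, it is opened. With $M=M(F)$, and unless the demands are bad, the total increase in cost is at most
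$$C+\sum_{N=2}^MJK\lceil M/N\rceil\le C+CKM\log m .$$

By Lemma 2(b), $EM\le C\sqrt m\log^2m$. The exceptional events have probability at most $2m^{-2}$, and every solution costs at most $Cm$. So the expected increase is at most $Cb^{14}\log^3m$. □

## 4. Limits of the Lagrangian Relaxations

We construct two nearly optimal integer solutions that differ at many plants. In $Z_C$, the capacity constraints need only hold for the average of the two. Near some of the plants where they differ, this freedom gives a saving.

Throughout this section we condition on the $d_i$ and $\sigma_j$. With probability tending to 1 they have the following properties, which we assume:

- $\gamma\ge1/3$, and the plants with $\sigma_j\ge45$ hold at least 90% of the capacity;
- each subinterval of $[5,35]$ of length at least $m^{-1/4}$ contains at least half its expected number of demands, and likewise for the $\sigma_j$ in $[10,160]$;
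- the conditional expectation of $Z-Z^{BI}$ is at most $m^{o(1)}$.

Define $\lambda$ by $\sum_js_j\Pr[f_j<\lambda s_j]=D$, so that $c\le\lambda\le C$. Put $y^0_j=1_{\{f_j<\lambda s_j\}}$. Then $E|s\cdot y^0-D|\le C\sqrt m$. Without looking at the points, change $y^0$ into a balanced $y$ with $E\sum_j|y_j-y_j^0|\le C\sqrt m$. For any square $B$, the variable $\mu_y(B)$ has mean 0 and variance at most $Cm\cdot\mathrm{area}(B)$. Lemma 1, together with (2.1) for the constant function $\lambda$, gives

$$E[Z^{BI}-\Phi(\lambda)]\le C\sqrt m\log m.\tag{4.1}$$

By (2.1), this also bounds the expected transportation cost of an optimal solution of the weak linear program. The same holds in a *reduced instance*, obtained by deleting a bounded number of specified plants and clients and leaving the other data unchanged.

Call a random solution of (D), (C), (N) *cheap* if its expected excess over $Z^{BI}$ is at most $m^{o(1)}$. For a cheap solution, (2.1) and (4.1) give

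(4.2) the expected transportation cost and the expected unused capacity are at most $m^{1/2+o(1)}$, and $E\sum_j|y_j-y^0_j|\le m^{3/4+o(1)}$.

For the last estimate, count separately the plants with $|f_j-\lambda s_j|\le m^{-1/4}$.

The probability $\Pr[y^0_j=1]$ is a nondecreasing $C$-Lipschitz function of $\sigma_j$, and its capacity-weighted average is $1/\rho\le2/3$. So it is at most $3/4$ at $\sigma_j=45$ and at least $1/\rho$ at $\sigma_j=160$. It therefore lies in $[1/(2\rho),4/5]$ on a subinterval of $[45,160]$ of length $c$. Call the plants with $\sigma_j$ in this interval *marginal*. There are at least $cm$ of them. For a marginal plant, $s_j\ge15$, and the density of $f_j$ is at least $c$ within some constant distance $3\delta$ of $\lambda s_j$.

Put
$$\Lambda=\log^2m,\qquad\varepsilon=\Lambda^{-3},\qquad L=\Lambda^{23},\qquad h=L^{-12}a,\qquad R=m^{1/20}a .$$

For each reduced instance, fix an optimal solution of its weak linear program. Call an arc *heavy* if it carries at least $2\varepsilon$ units in that solution. A point $z$ is *sheltered* for the reduced instance if no point of that instance lies within $a/L$ of $z$, and every 1-Lipschitz function $v$ that gives all heavy arcs slack at most $\Lambda^4h$ satisfies

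$$v(p)-v(q)\le|q-z|+|z-p|-\Lambda h\tag{4.3}$$

for all plants $q$ and clients $p$ of that instance.

**Lemma 6** A point $z$ that is uniform in $[1/4,3/4]^2$ and independent of the reduced instance is sheltered with probability $1-o(1)$.

*Proof:* Divide $Q$ into equal square cells of side between $\Lambda a$ and $2\Lambda a$. Call a cell *rough* if two heavy arcs end in it whose lengths lie in $[\Lambda^{-2}a,\Lambda a]$ and whose directions differ by at least $\Lambda^{-9}$.

With probability at least $1-1/m$, every cell contains $\Theta(\Lambda^2)$ clients and $O(\Lambda^2)$ plants. By (4.1), the expected fraction of cells in which more than half of the demand travels farther than $\Lambda a$ is $O(\log m/\Lambda)$. Any other cell receives $c\Lambda^2$ units on $O(\Lambda^4)$ arcs of length at most $\Lambda a$. Each arc carries at most 35 units, so at least two of these arcs are heavy.

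Now consider all plant–client pairs within a $3\times3$ block of cells. With probability $1-O(1/\Lambda)$, none is shorter than $\Lambda^{-2}a$ and no two have directions within $\Lambda^{-9}$. Hence the cells that are not rough have expected total area $O(1/\log m)$. So does their $\Lambda a$-neighborhood $G$.

We use a theorem of Córdoba [7]: the maximal operator over planar rectangles of eccentricity $L$ and arbitrary direction has norm $O(\log^2L)$ on square-integrable functions. Suppose that a segment of length $La$ starts at $z$ and that its middle third meets no rough cell. Then $z$ lies in an $La\times\Lambda a$ rectangle with at least a third of its area in $G$. By Córdoba's theorem, such a segment exists with probability $O(\log^4L/\log m)=o(1)$.

Moreover, with probability $1-O(1/L)$, no point lies within $a/L$ of $z$, and no plant $q$ and client $p$ within $La$ of $z$ make an angle $qzp$ within $L^{-5}$ of a straight angle. All such $q,p$ then satisfy
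$$|q-z|+|z-p|-|q-p|\ge cL^{-11}a>\Lambda h .$$

Assume that these properties hold and that (4.3) fails. Then $p$ or $q$ is farther than $La$ from $z$. So $v$ increases by at least $La-\Lambda h$ along a segment $[z_0,z_1]$ of length $La$ that has $z$ as an endpoint. Let $e$ be its direction. For $w$ within $4\Lambda a$ of its middle third, the inequalities $v(z_1)-|z_1-w|\le v(w)\le v(z_0)+|w-z_0|$ give
$$|v(w)-v(z_0)-e\cdot(w-z_0)|\le C\Lambda^2a/L+\Lambda h\le C\Lambda^{-21}a .$$

The middle third meets a rough cell. One of the two arcs of this cell makes an angle of at least $\Lambda^{-9}/2$ with $e$. Its slack is at least $c\Lambda^{-20}a-C\Lambda^{-21}a>\Lambda^4h$, a contradiction. □

A marginal plant $j$ is a *site* if there are another marginal plant $k$, two clients $i^+,i^-$ and a further set $I$ of clients such that

- $y_k^0=1$, $\ d_{i^\pm}\in[5,6]$, and the total demand of $I\cup\{i^+,i^-\}$ is within $\varepsilon$ of $s_j+s_k$;
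- $q_k$ and the clients of $I$ lie within $h/100$ of $q_j$, and $p_{i^\pm}$ lies within $h/100$ of $q_j\pm(h,0)$;
- $q_j$ is sheltered for the instance obtained by deleting these plants and clients.

These plants and clients form the *cluster* of $j$. The cluster is determined by $j$, and each point belongs to the clusters of at most two sites. Whether $j$ is a site does not depend on $f_j$.

The expected number $N$ of sites satisfies

$$N\ge m\Lambda^{-C}.\tag{4.4}$$

Indeed, given $j,k,i^\pm$, the required demand $\Delta$ of $I$ is at least 18. Let $I$ consist of $t=\lceil\Delta/30\rceil$ clients, each with demand within $\varepsilon/t$ of $\Delta/t$. This gives at least $(c\varepsilon m)^t$ choices. Each point of the cluster other than $q_j$ falls in its prescribed disc with probability $ch^2=cL^{-24}/m$. The remaining conditions hold with probability at least $c$ by Lemma 6. For fixed $j$, different choices give disjoint events. Summing over them proves (4.4).

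An integer solution $(x,y)$ is *regular* at a site $j$ if

(R1) $y_l=y^0_l$ for all plants $l\ne j$ within $3R$ of $q_j$,

(R2) the clients of the cluster together receive at most one unit from plants farther than $R$ from $q_j$,

(R3) if $y_j=1$, they together receive at most one unit from plants other than $j,k$.

**Lemma 7** For a cheap integer solution, the expected number of sites $j$ at which it is not regular or has $y_j\ne y^0_j$ is at most $m^{0.96}$.

*Proof:* With probability at least $1-m^{-2}$, no disc of radius $3R$ contains more than $Cm^{1/10}$ plants. By (4.2), the expected number of sites that violate (R1) or have $y_j\neq y^0_j$ is at most $m^{0.85+o(1)}$. For (R2) the corresponding bound is $m^{1/2+o(1)}/R=m^{0.95+o(1)}$.

Consider the remaining sites with $y_j=1$. Let $\bar y$ be optimal for the weak linear program. Discard the sites with $\bar y_j<1$ or $\bar y_k<1$, and those at which $x$ leaves more than $1/4$ of a unit of capacity unused at $j$ and $k$ together. By (4.2) and Lemma 2(b), their expected number is at most $m^{3/4+o(1)}$.

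We claim that, at any other site, the price function $u$ satisfies (4.3) with $z=q_j$. Move the whole cluster to $q_j$ and require $j$ and $k$ to be fully used. The resulting linear program has value at most $Z^{BI}+Ch$. By the triangle inequality, we may let $j$ and $k$ serve the cluster as far as possible. What remains is the reduced instance with an extra supply or demand of at most $\varepsilon$ at $q_j$.

This is a minimum cost flow problem. An optimal flow is obtained from that of the reduced instance by augmenting along shortest paths, by a total amount of at most $\varepsilon$. So every heavy arc still carries at least $\varepsilon$ units. Moving the cluster back gives a solution of cost at most $Z^{BI}+Ch$. By (2.1), every heavy arc has slack at most $Ch/\varepsilon\le\Lambda^4h$ under $u$. Since $q_j$ is sheltered, the claim follows.

If (R3) fails at such a site, the cluster imports more than one unit, and therefore exports more than half a unit. By (4.3), the slacks of any entering arc and any leaving arc add up to at least $(\Lambda-4)h$. So the arcs at this cluster contribute at least $h$ to (2.1). As the solution is cheap, the expected number of such sites is at most $m^{o(1)}/h=m^{1/2+o(1)}$. □

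**Lemma 8** Let $(x,y)$ and $(x',y')$ be feasible for CPLP. Let $\mathcal J$ be the set of sites $j$ at which both are regular and $y_j\ne y'_j$. Then
$$Z_C\le\tfrac12\big(\mathrm{cost}(x,y)+\mathrm{cost}(x',y')\big)-h|\mathcal J|/4 .$$

*Proof:* Let $j\in\mathcal J$, say with $y_j=1$ and $y_j'=0$. Plant $k$ is open in both solutions. In $x'$, the clients of $I$ receive at least $s_j-12-\varepsilon\ge2$ units from outside the cluster. By (R2) and (R1), at least one of these units comes from plants that lie within $R$ of $q_j$ and are open in both solutions. In $x$, each of $i^\pm$ receives at least four units from $j$ and $k$, by (R3).

In $x'$, let $k$ supply that unit instead. In $x$, let each of the relieved plants ship the same amount, half to $i^+$ and half to $i^-$, in place of $j$ and $k$. Then transfer at most one unit of load in $x$ from $k$ to $j$, so that $j$ ships at most $s_j$ and $k$ at most $s_k-1$. The average of the two solutions still satisfies (C).

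A relieved plant is at a distance $t\ge a/L$ from $q_j$. Its mean distance to the two points $q_j\pm(h,0)$ is at most $\sqrt{t^2+h^2}$. The sum of the two costs therefore falls by at least
$$t+h-\sqrt{t^2+h^2}-8h/100\ \ge\ h/2$$
per unit exchanged.

By (R1), the members of $\mathcal J$ are more than $3R$ apart, so all the exchanges can be made together. Both modified solutions satisfy (D), (N), (I), (B) and (T). Hence their average is feasible for $Z_C$. □

*Proof of Theorem 1(b):* Let $\xi_j$ be independent uniform signs, let $0<\eta\le a$, and put $f'_j=f_j+\eta\xi_j$. Let $(x,y)$ and $(x',y')$ be optimal for CPLP with fixed costs $f$ and $f'$ respectively. The vectors $y,y'$ are almost surely unique, and we choose the shipments as a fixed function of the open plants. Costs below are measured with $f$.

There are thresholds $\theta_j,\theta_j'$, not depending on $(f_j,\xi_j)$, such that $y_j=1_{\{f_j<\theta_j\}}$ and $y'_j=1_{\{f'_j<\theta'_j\}}$. Since the density of $f_j$ is bounded, $|E\,\xi_jy'_j|\le C\eta$. Also $E\,\xi_jy_j=0$. The optimality of $(x',y')$ for $f'$ now gives

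$$E[\mathrm{cost}(x',y')-Z]\le\eta\sum_jE[\xi_j(y_j-y'_j)]\le C\eta^2m.\tag{4.5}$$

In particular, both solutions are cheap.

Let $A_j$ be the event that

- $j$ is a site,
- both $\theta_j$ and $\theta'_j$ are within $\delta$ of $\lambda s_j$, and
- the four optimal solutions obtained by fixing $y_j$ to 0 or 1, under $f$ or $f'$, are regular at $j$.

This event does not depend on $(f_j,\xi_j)$. Condition on all the other variables.

Suppose that $j$ is a site and $A_j$ fails. If a threshold is farther than $\delta$ from $\lambda s_j$, then $y_j$ or $y_j'$ differs from $y^0_j$ with probability at least $c$. Otherwise, each of the four solutions is the actual optimum for its fixed costs with probability at least $c$. In both cases, $j$ is counted in Lemma 7, for one of the two solutions, with probability at least $c$. Hence
$$\sum_j\Pr[A_j]\ge N-Cm^{0.96}\ge N/2 .$$

Suppose that $A_j$ holds. For at least one of the two signs, $|\theta'_j-\eta\xi_j-\theta_j|\ge\eta$. So with probability at least $c\eta$, the cost $f_j$ falls between $\theta_j$ and $\theta'_j-\eta\xi_j$. Then $j\in\mathcal J$. Thus $E|\mathcal J|\ge c\eta N$, and Lemma 8 with (4.5) yields
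$$E[Z-Z_C]\ge ch\eta N-C\eta^2m .$$

Take $\eta$ to be a small constant times $hN/m$. By (4.4), the right side is then at least $ch^2N^2/m\ge(\log m)^{-C}$. Since $Z\ge Z_C$ always, the conditioning on $d$ and $\sigma$ can be removed. □

## 5. Computational Complexity

We use the counting argument of Dey, Dubey and Molinaro [9].

*Proof of Theorem 2(b):* The best-bound rule branches only at nodes whose bound is at most $Z$. Complete the variables fixed at such a node to a 0,1 vector $y$ by using the values of $1_S$. By (2.1),
$$\sum_j|r_j|\,|y_j-1_S(j)|\le Z-Z^{BI}.$$
The nodes that give the same $y$ lie on one path, so there are at most $m+1$ of them.

Such a vector differs from $1_S$ in at most $(Z-Z^{BI})/a$ coordinates with $|r_j|>a$. The number of these vectors is therefore at most
$$2^{|\{j:\,|r_j|\le a\}|}\,(m+1)^{(Z-Z^{BI})/a}.$$
By Lemma 2(b), Theorem 1(a) and Markov's inequality, this is at most $\exp(m^{1/2+o(1)})$ with probability tending to 1. □

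## 6. Conclusion

Under assumptions (i)–(iv), the expected relative error of each of the seven bounds is $m^{-1+o(1)}$. The separation into three classes that [8] found for identical plants does not carry over to the test problems of that paper. The inequalities (B) and (T), even combined with an NP-hard Lagrangian subproblem, reduce the expected gap by at most a factor $m^{o(1)}$.

These statements are asymptotic. The constants are far too large to apply to instances with 50 plants, where [8] found (T) very effective. We have not determined the gap within the factor $m^{o(1)}$, and we have proved no lower bound on the size of the branch and bound tree. The proofs use continuous data, as specified in [8], and do not cover implementations that round the data to integers.
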